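\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,mathtools,mathrsfs,enumerate}
\usepackage[a4paper,total={6.3in,8.8in}]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\redHam}{\tilde{\mathcal{H}}}
\newcommand{\rph}{\mathfrak{r}}
\newcommand{\res}{\mathscr{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}
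\title{Quasi-Optimal Structure-Preserving Model Reduction for Port-Hamiltonian Systems Based on Nonlinear Ansatzes with One Additional State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a reduced-order model based on a general nonlinear ansatz can be port-Hamiltonian, globally well-posed, and residual-minimizing at once.
The ansatz is a smooth, proper, time-independent immersion $g\colon\RR^r\to\RR^n$, $n\ge 2r+2$, which vanishes exactly at the origin.
The full-order model has mass matrix $E$ and effort $Qx$, where $E^\top Q$ may depend on time and state and is symmetric, bounded, and uniformly positive definite.
For every $C>1$, we extend $g$ by one state so that a Petrov--Galerkin projection gives an explicit port-Hamiltonian system whose residual, in the energy-weighted norm, is at most $C$ times the minimal one.
Without input, its solutions exist for all times and the origin is uniformly stable.
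For time-invariant energies, we also determine the least order of an extension in the same class which achieves the factor $C$ for all interconnection, dissipation, and port matrices.
For $C>1$ it is $r$ or $r+1$, according to an explicit angle criterion, whereas for $C=1$ it is the dimension of the linear span of the range of $g$.

\vskip .3truecm
{\bf AMS(MOS) subject classification:} 34D20, 57R42, 93A15, 93D30
\end{abstract}

\section{Introduction}

Model order reduction (MOR) replaces a large full-order model (FOM) by a reduced-order model (ROM) with few states.
When transport dominates, linear subspaces often approximate the solutions poorly, and nonlinear ansatzes such as quadratic manifolds or neural network decoders are used instead \cite{BarF22,HesPU26,LeeC20}.
The velocity of the ROM is then commonly chosen to minimize the residual.
If the FOM is port-Hamiltonian (pH), this choice may violate the power balance, and passivity and stability may be lost with it.

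For linear ansatzes, structure-preserving projections are well established, see for instance \cite{ChaBG16,GugPBS12}.
Our starting point is the work of Schulze \cite{Sch23a} on nonlinear ansatzes, see also \cite{Sch23b}.
Its main theorem \cite[Thm.~4.4]{Sch23a} yields pH ROMs for factorizable ansatzes $V(t,\xi)\xi$ and efforts of the form $Qx$.
It does not bound the residual, and the associated stability result \cite[Cor.~4.5]{Sch23a} assumes that the reduced mass matrix is invertible.
For separable ansatzes $V(p)\alpha$ and symmetric positive definite $E^\top Q$, Schulze obtains pH ROMs which do minimize the residual, cf.\ \cite[Thm.~4.7]{Sch23a} and the discussion following it.
These are singular at $\alpha=0$, and only the component $\alpha$ of their state is shown to be bounded.
General ansatzes, and residual minimization beyond the separable class, are left open there.

More recently, Glas and Mu \cite[Thm.~3.1]{GlaM26} obtained pH ROMs for general ansatzes and general Hamiltonians from the generalized manifold Galerkin method of \cite{BucGHU24}.
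They require that $J-R$ is invertible, that every tangent space contains the columns of the port matrix, and that the compression of $(J-R)^{-1}$ to every tangent space is invertible.
Their theorem does not compare the residual with the minimal one.
Another approach imposes conservation laws as constraints in the residual minimization \cite{AndF22,FeiLLN24,SchSBP23}.
The constraint degenerates, however, at critical points of the reduced energy.
Closest in spirit to our construction is the tangent space enrichment of Klein et al.\ \cite{KleSCPH24}.
They add one coordinate, so that the entropy gradient becomes tangent along the original manifold, and obtain entropy stability by evaluating the model at a projected state.

We use both of these ideas, the constraint and the additional coordinate.
We also use the classical observation that residual minimization respects a quadratic energy on manifolds which contain rays, cf.\ \cite[Ch.~II]{Lub08} and \cite{Sch23a,SchSBP23}.
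What is new is a global extension without singular points and the matching lower bounds.
Call an ansatz \emph{regular} if it is a smooth proper immersion $\RR^r\to\RR^n$ which vanishes exactly at the origin.
Our results are as follows, where $n\ge2r+2$ whenever a state is added.

\begin{itemize}
\item The main result, Theorem~\ref{thm:main}, concerns FOMs for which $E^\top Q$ is symmetric, bounded, and uniformly positive definite.
For every $C>1$, every regular ansatz has a regular extension by one state whose ROM is an explicit, stable pH system with a residual of at most $C$ times the minimal one.
No nondegeneracy condition is imposed on the interconnection, dissipation, and port matrices.
If only a bounded part of the ansatz has to be retained, then $E^\top Q$ may grow with the state.
\item For time-invariant energies with bounded $E^\top Q$, Theorem~\ref{thm:order} gives the least order of a regular extension which achieves a prescribed factor $C\ge1$ for all such matrices.
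In general, the additional state cannot be omitted, and $C=1$ cannot be reached with fewer states than a linear ansatz needs.
\item The underlying projection (Theorem~\ref{thm:projection}) allows for time-dependent ansatzes, general efforts, and singular $E$.
At every nonzero reduced state where the ROM of \cite[Thm.~4.4]{Sch23a} has an invertible mass matrix, our ROM is defined and its residual is no larger.
\item For an arbitrary smooth time-invariant Hamiltonian and invertible time-invariant $E$, one additional state still yields any factor $C>1$, provided that the ansatz is an immersion which avoids the critical points of the Hamiltonian (Theorem~\ref{thm:general}).
Here we claim neither stability nor global existence.
\end{itemize}

Section~\ref{sec:setting} formulates the problem and Section~\ref{sec:prelim} provides a perturbation lemma.
The results above are proved in Section~\ref{sec:MOR}.
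Section~\ref{sec:example} works out an advection problem analytically, and Section~\ref{sec:conclusion} discusses limitations.

\paragraph*{Notation}
Smooth means $C^\infty$, and $G'$ is the Jacobian of $G$.
A map is an immersion if its Jacobian has full column rank everywhere, and it is proper if preimages of compact sets are compact.
The Euclidean norm and the spectral norm are denoted by $\norm{\cdot}$, and $\colsp$ is the column space.
For symmetric $S>0$ we put $\ip{v,w}_S=v^\top Sw$ and $\norm{v}_S^2=\ip{v,v}_S$.
Finally, $\log^+=\max\{\log,0\}$.

\section{Problem Setting}\label{sec:setting}

Following \cite{MehM19}, the FOM is a pH system
\begin{equation}\label{eq:FOM}
E\dot x+\rph=(J-R)z+Bu,\qquad y=B^\top z
\end{equation}
with state $x(t)\in\RR^n$, continuous input $u(t)\in\RR^m$, and output $y(t)\in\RR^m$.
The square matrices $E,J,R$, the port matrix $B$, the vectors $\rph,z$, and the Hamiltonian $\ham$ are smooth functions of $(t,x)\in\RR_{\ge0}\times\RR^n$ with
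\begin{equation}\label{eq:pH}
J=-J^\top,\qquad R=R^\top\ge0,\qquad \nabla_x\ham=E^\top z,\qquad \partial_t\ham=\rph^\top z.
\end{equation}
Along solutions, these relations give the power balance $\frac{\mathrm d}{\mathrm dt}\ham=-z^\top Rz+y^\top u$.

Consider a smooth ansatz $x(t)\approx G(t,\eta(t))$ of order $k$, that is, with $\eta(t)\in\RR^k$.
From now on, FOM coefficients are evaluated at $(t,G(t,\eta))$ unless stated otherwise.
The residual of a reduced velocity $v\in\RR^k$ is
\begin{equation}\label{eq:res}
\res(v)=Dv-f,\qquad D\coloneqq E\,\partial_\eta G,\qquad f\coloneqq(J-R)z+Bu-\rph-E\,\partial_tG.
\end{equation}
We look for ROMs of the form \eqref{eq:FOM}--\eqref{eq:pH} with continuous coefficients, pointwise invertible mass matrix, and Hamiltonian $\redHam(t,\eta)\coloneqq\ham(t,G(t,\eta))$.

\begin{definition}[$C$-optimality]
Let $S(t,x)$ be a smooth, symmetric, and positive definite weight and let $C\in[1,\infty)$.
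A ROM is \emph{$C$-optimal} if, for all $(t,\eta,u)$, its velocity $v$ satisfies
\[
\norm{\res(v)}_S\le C\min_{w\in\RR^k}\norm{\res(w)}_S.
\]
\end{definition}

The minimum is taken over all velocities, whether or not they respect the power balance.
Thus $C$ measures the price of structure preservation.

\begin{definition}[Regular ansatz]
A \emph{regular ansatz of order $k$} is a smooth proper immersion $G\colon\RR^k\to\RR^n$ with $G^{-1}(0)=\{0\}$.
It \emph{extends} $g\colon\RR^r\to\RR^n$ on an open set $\Omega\subseteq\RR^r$ if $g=G\circ\iota$ on $\Omega$ for some smooth $\iota\colon\RR^r\to\RR^k$.
If $\Omega$ is not mentioned, then $\Omega=\RR^r$.
\end{definition}

Every smooth time-independent ansatz satisfying the hypotheses of \cite[Cor.~4.5]{Sch23a} is regular.
Decoders which are only relevant on a compact set are discussed in Remark~\ref{rem:compact}.
For the global results we need the following property of the energy.

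\begin{assumption}\label{ass}
We have $z=Qx$ with a smooth matrix function $Q$ such that $E^\top Q$ is symmetric and
\[
c_1I_n\le (E^\top Q)(t,x)\le c_1\kappa(x)I_n\qquad\text{for all }(t,x),
\]
where $c_1>0$ and $\kappa\colon\RR^n\to[1,\infty)$ is continuous.
The weight is $S=QE^{-1}=E^{-\top}(E^\top Q)E^{-1}$.
\end{assumption}

This is the weight used in \cite{Sch23a}.
Since $\partial_t\ham(t,0)=0$ under Assumption~\ref{ass}, we normalize $\ham(t,0)=0$.
The assumption holds with constant $\kappa$ for linear time-invariant pH systems with $E^\top Q>0$ and for the nonlinear wildland fire model in \cite{Sch23a}.
It also holds whenever $E$ is invertible and $\ham$ is time-invariant and strongly convex with minimizer $0$.
In that case we take $Q=E^{-\top}\int_0^1\nabla^2\ham(sx)\,\mathrm ds$, and $\kappa$ can be chosen constant if the Hessian is bounded.

\section{Preliminaries}\label{sec:prelim}

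We use three standard facts, see \cite[Chs.~2, 5, and 6]{Lee13}.
Every closed subset of $\RR^k$ is the zero set of a smooth function.
A smooth function on a properly embedded submanifold extends smoothly to the ambient space.
The image of a manifold under a smooth map into a manifold of higher dimension has measure zero.
The next lemma is a relative version of Whitney's general position argument, cf.\ \cite{Hir76}, which we prove in the form needed here.

\begin{lemma}[Perturbation to an immersion]\label{lem:whitney}
Let $n\ge2k$, let $G_0\colon\RR^k\to\RR^n$ and $h\colon\RR^k\to\RR^l$ be smooth, and let $\tau\colon\RR^k\to\RR_{>0}$ be continuous.
Suppose that $G_0'(\eta)v\ne0$ whenever $h(\eta)=0$, $h'(\eta)v=0$, and $v\ne0$.
Then there is a smooth $d\colon\RR^k\to\RR^n$, vanishing on $h^{-1}(0)$ and satisfying $\norm{d}+\norm{d'}\le\tau$ pointwise, such that $G_0+d$ is an immersion without zeros outside $h^{-1}(0)$.
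\end{lemma}

\begin{proof}
Put $\phi_0=(h,\eta_1h,\ldots,\eta_kh)\colon\RR^k\to\RR^q$, where $q=l(k+1)$.
Take a locally finite smooth partition of unity $(\psi_j)_{j\ge1}$ with compact supports, and numbers $w_j>0$ with $w_j(\norm{\psi_j\phi_0}+\norm{(\psi_j\phi_0)'})\le2^{-j}\tau$.
Then $w=\sum_jw_j\psi_j$ is smooth and positive, and $\phi=w\phi_0$ satisfies $\norm{\phi}+\norm{\phi'}\le\tau$.

The equation $\phi'(\eta)v=0$ means that $(wh)'(\eta)v=0$ and $v_i\,(wh)(\eta)=0$ for all $i$.
For $v\ne0$ it therefore implies $h(\eta)=0$ and $h'(\eta)v=0$, and hence $G_0'(\eta)v\neq0$.
The remaining pairs $(\eta,v)$ with $\norm{v}=1$ form a manifold $O$ of dimension $2k-1$.
The map
\[
O\times\RR^{n,q}\to\RR^n,\qquad(\eta,v,P)\mapsto G_0'(\eta)v+P\phi'(\eta)v
\]
is a submersion, as differentiation with respect to $P$ shows.
Its zero set is thus a manifold of dimension $2k-1+nq-n<nq$, whose projection to $\RR^{n,q}$ has measure zero.
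Consequently, $G_0+P\phi$ is an immersion for almost every $P$.
The same argument for $(\eta,P)\mapsto G_0(\eta)+P\phi(\eta)$ on $\{h\ne0\}\times\RR^{n,q}$ shows, because $k<n$, that for almost every $P$ there are no zeros in $\{h\ne0\}$.
We choose $P$ with both properties and $\norm{P}\le1$, and set $d=P\phi$.
\end{proof}

\begin{remark}[Decoders given on a compact set]\label{rem:compact}
Let $n\ge2r$ and let $g$ be a smooth immersion near a compact set $K\subset\RR^r$, with at most one zero in $K$.
Up to a translation of the argument, $g$ then agrees on $K$ with a regular ansatz.
Indeed, take a smooth cutoff $\psi$ which equals $1$ near $K$ and has compact support in the domain of $g$.
Let $\xi_0$ be the zero of $g$ in $K$ if there is one, and a point outside $\supp\psi$ otherwise.
Now apply Lemma~\ref{lem:whitney} to $\psi g+(1-\psi)V(\xi-\xi_0)$, with $V$ of full column rank, $\tau=1$, and $h^{-1}(0)=K\cup\{\xi_0\}$.
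The result is an immersion whose only zero is $\xi_0$, and it is proper because its distance from $V(\xi-\xi_0)$ is bounded.
\end{remark}

\section{Structure-Preserving Model Reduction}\label{sec:MOR}

In Section~\ref{sec:given} we show that, for a given ansatz, the price of structure preservation is controlled by a single angle.
In Section~\ref{sec:extended} we make this angle uniformly small by adding one state.
Section~\ref{sec:minimal} contains the lower bounds.

\subsection{Given Approximation Ansatz}\label{sec:given}

Fix a weight $S$ and a point $(t,\eta)$ at which the matrix $D$ in \eqref{eq:res} has full column rank.
Put $M=D^\top SD$, so that $\Pi=DM^{-1}D^\top S$ is the $S$-orthogonal projector onto $\colsp(D)$.
For $w\in\RR^n$ we write $w_\parallel=\Pi w$ and $w_\perp=w-\Pi w$.
Let $a\coloneqq S^{-1}z$ and define $\theta\in[0,\pi/2]$ by
\[
\norm{a_\perp}_S=\sin\theta\,\norm{a}_S\quad\text{if }z\ne0,\qquad\theta=0\quad\text{if }z=0.
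\]
By the chain rule, $\nabla_\eta\redHam=D^\top z$.
With $p\coloneqq M^{-1}\nabla_\eta\redHam$ we therefore have $a_\parallel=Dp$ and $\norm{a_\parallel}_S^2=p^\top Mp$.
In particular, $\theta=\pi/2$ holds exactly at those critical points of $\redHam(t,\cdot)$ where $z\ne0$.
For $\theta<\pi/2$ we define
\begin{equation}\label{eq:W}
W\coloneqq SDM^{-1}+\frac{Sa_\perp p^\top}{p^\top Mp},
\end{equation}
where the second term is set to zero if $z=0$, and consider the ROM
\begin{equation}\label{eq:ROM}
\begin{gathered}
\dot\eta+\tilde\rph=(\tilde J-\tilde R)\tilde z+\tilde Bu,\qquad\tilde y=\tilde B^\top\tilde z,\qquad\tilde z\coloneqq\nabla_\eta\redHam,\\
\tilde J\coloneqq W^\top JW,\quad\tilde R\coloneqq W^\top RW,\quad\tilde B\coloneqq W^\top B,\quad\tilde\rph\coloneqq W^\top(\rph+E\,\partial_tG).
\end{gathered}
\end{equation}
Part (ii) of the following theorem identifies \eqref{eq:ROM} as a pH counterpart of the constrained schemes in \cite{AndF22,SchSBP23}.

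\begin{theorem}[Structure-preserving MOR using a general ansatz]\label{thm:projection}
Consider \eqref{eq:FOM}--\eqref{eq:pH}, a smooth ansatz $G(t,\eta)$, and a weight $S$.
At every point where $D$ has full column rank and $\theta<\pi/2$, the following holds.
\begin{enumerate}[(i)]
\item The ROM \eqref{eq:ROM} is the Petrov--Galerkin scheme $W^\top\res(\dot\eta)=0$, and its coefficients satisfy \eqref{eq:pH} with mass matrix $I_k$ and Hamiltonian $\redHam$.
Moreover, $\tilde z^\top\tilde R\tilde z=z^\top Rz$ and $\tilde y=B^\top z$.
\item The velocity $v$ of the ROM is the unique minimizer of $\norm{\res(w)}_S$ among all $w\in\RR^k$ which satisfy the power balance
\begin{equation}\label{eq:balance}
\partial_t\redHam+\nabla_\eta\redHam^\top w=-z^\top Rz+z^\top Bu.
\end{equation}
\item We have $\norm{\res(v)}_S\le\sec\theta\,\min_{w\in\RR^k}\norm{\res(w)}_S$.
\end{enumerate}
The coefficients are smooth on the open set where $D$ has full column rank and $\nabla_\eta\redHam\ne0$.
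\end{theorem}

\begin{proof}
(i) From $D^\top Sa_\perp=0$ and $\tilde z=Mp$ we get
\[
W^\top D=I_k,\qquad W\tilde z=Sa_\parallel+Sa_\perp=z.
\]
Hence \eqref{eq:ROM} reads $\dot\eta=W^\top f$, which is $W^\top\res(\dot\eta)=0$.
The identities for dissipation and output follow from $W\tilde z=z$, and so does $\partial_t\redHam=z^\top(\rph+E\,\partial_tG)=\tilde z^\top\tilde\rph$.
The matrices $\tilde J$ and $\tilde R$ inherit skew-symmetry and semi-definiteness from $J$ and $R$.

(ii) Since $z^\top Jz=0$, condition \eqref{eq:balance} is equivalent to $\ip{a,\res(w)}_S=0$.
If $z=0$, it is void and $Dv=f_\parallel$, which gives (ii) and (iii).
Let $z\ne0$ and write $\res(w)=e-f_\perp$, where $e=Dw-f_\parallel$ runs bijectively through $\colsp(D)$.
Then $\norm{\res(w)}_S^2=\norm{e}_S^2+\norm{f_\perp}_S^2$, and the constraint becomes $\ip{a_\parallel,e}_S=\ip{a_\perp,f_\perp}_S$.
Its unique solution of least norm is
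\[
e=\frac{\ip{a_\perp,f_\perp}_S}{\norm{a_\parallel}_S^2}\,a_\parallel=DW^\top f-f_\parallel.
\]

(iii) This $e$ satisfies $\norm{e}_S\le\tan\theta\,\norm{f_\perp}_S$, and $\norm{f_\perp}_S$ is the unconstrained minimum.

The smoothness follows from \eqref{eq:W}.
\end{proof}

\begin{remark}[Comparison with the scheme for factorizable ansatzes]
For $G=V\eta$ and $z=Qx$, the ROM of \cite[Thm.~4.4]{Sch23a} uses the test space $\colsp(QV)$.
This space contains $z$, so that ROM satisfies \eqref{eq:balance}.
If its mass matrix $\tilde E=(QV)^\top D$ is invertible and $\eta\ne0$, then $D$ has full column rank and $\nabla_\eta\redHam=\tilde E^\top\eta\ne0$.
Thus \eqref{eq:ROM} is defined at such a point, and by (ii) its residual is no larger, whichever weight has been chosen.
\end{remark}

Under Assumption~\ref{ass} and for a regular ansatz, we have $a=EG(\eta)$, and $D=EG'(\eta)$ has full column rank everywhere.
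Since $a_\perp=(I_n-\Pi)E(G(\eta)-G'(\eta)\eta)$ and $E^\top SE=E^\top Q$, we obtain
\begin{equation}\label{eq:euler}
\sin\theta(t,\eta)\le\sqrt{\kappa(G(\eta))}\;\frac{\norm{G'(\eta)\eta-G(\eta)}}{\norm{G(\eta)}}\qquad\text{for }\eta\ne0.
\end{equation}
The right-hand side is $O(\norm{\eta})$ near the origin, so $\theta$ is continuous.
The denominator in \eqref{eq:W} vanishes at the origin, but this singularity turns out to be harmless.

\begin{corollary}[Well-posedness and stability]\label{cor:stability}
Let Assumption~\ref{ass} hold and let $G$ be a regular ansatz with $\theta<\pi/2$ everywhere.
Then the coefficients of \eqref{eq:ROM} are continuous and locally Lipschitz continuous in $\eta$, so that initial value problems have unique maximal solutions.
For $u=0$, these exist for all $t\ge t_0$, and the origin is a uniformly stable equilibrium.
If $\norm{B^\top z}\le\beta(1+\ham)$ for some constant $\beta$, they exist for all $t\ge t_0$ for every continuous input.
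\end{corollary}

\begin{proof}
For the regularity, only the quotient in \eqref{eq:W} near $\eta=0$ needs attention.
The following estimates are locally uniform in $t$.
From $a=D\eta+O(\norm{\eta}^2)$ we get $a_\perp=O(\norm{\eta}^2)$ and $p=\eta+O(\norm{\eta}^2)$.
The numerator is smooth and $O(\norm{\eta}^3)$, so its $\eta$-derivative is $O(\norm{\eta}^2)$.
The denominator is bounded below by a positive multiple of $\norm{\eta}^2$, and its $\eta$-derivative is $O(\norm{\eta})$.
Hence the quotient is $O(\norm{\eta})$ and has a bounded $\eta$-derivative on a punctured ball.
Its extension by zero is therefore continuous, and Lipschitz continuous in $\eta$ on that ball.

Put $\bar\kappa(x)=\max_{s\in[0,1]}\kappa(sx)$.
The identity $\ham(t,x)=\int_0^1s\,x^\top(E^\top Q)(t,sx)\,x\,\mathrm ds$ gives
\[
\tfrac{c_1}2\norm{x}^2\le\ham(t,x)\le\tfrac{c_1}2\bar\kappa(x)\norm{x}^2.
\]
For $u=0$, the function $\redHam$ does not increase along solutions.
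With $x_0=G(\eta(t_0))$ it follows that
\[
\norm{G(\eta(t))}^2\le\bar\kappa(x_0)\norm{x_0}^2\qquad\text{for }t\ge t_0.
\]
As $G$ is proper, the solution stays in a compact set and exists for all times.
The right-hand side does not depend on $t_0$, vanishes for $\eta(t_0)=0$, and is continuous in $\eta(t_0)$.
On the other hand, $\inf_{\norm{\eta}\ge\epsilon}\norm{G(\eta)}>0$ for each $\epsilon>0$.
Thus the origin is a uniformly stable equilibrium.
In the last case, $\frac{\mathrm d}{\mathrm dt}\redHam\le\beta\norm{u}(1+\redHam)$, and Gronwall's inequality together with properness excludes a finite escape time.
\end{proof}

\subsection{Extended Approximation Ansatz}\label{sec:extended}

By \eqref{eq:euler}, the angle is small if $G$ nearly satisfies Euler's identity $G'(\eta)\eta=G(\eta)$ for homogeneous maps.
We now show that every regular ansatz is the restriction of such a map to a hypersurface.
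The idea is to embed $\RR^r$ into $\RR^{r+1}$ as a paraboloid, which meets each open ray at most once, and to continue $g$ homogeneously along the rays.
This produces a cone.
We remove its tip by turning each ray into a fixed linear subspace, slowly on a logarithmic scale.

\begin{theorem}[Nearly homogeneous extension]\label{thm:extension}
Let $g$ be a regular ansatz of order $r$, let $n\ge2r+2$, and let $\delta\colon\RR^n\to(0,1]$ be continuous.
Let $\Omega=\RR^r$ if $\inf\delta>0$, and let $\Omega\subset\RR^r$ be any bounded open set otherwise.
Then there are a regular ansatz $G$ of order $r+1$ and a smooth proper embedding $\iota\colon\RR^r\to\RR^{r+1}$ such that $G\circ\iota=g$ on $\Omega$ and
\begin{equation}\label{eq:nearly}
\norm{G'(\eta)\eta-G(\eta)}\le\delta(G(\eta))\,\norm{G(\eta)}\qquad\text{for all }\eta\in\RR^{r+1}.
\end{equation}
\end{theorem}

\begin{proof}
After a linear change of the variable $\xi$, the matrix $V=g'(0)$ has orthonormal columns.
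If $\Omega=\RR^r$, put $K=\RR^r$ and $\psi\equiv1$.
Otherwise, let $K\supset\Omega$ be a closed ball around $0$, and let $\psi\colon\RR^r\to[0,1]$ be smooth, compactly supported, and equal to $1$ near $K$.
We write $\eta=(\zeta,\sigma)\in\RR^r\times\RR$.

\emph{Step 1: The paraboloid and the linear subspace.}
Define
\[
\iota(\xi)=\mu(\xi)\,\bigl(\xi,\norm{\xi}^2\bigr),
\]
where $\mu$ is smooth and positive, $\mu(\xi)=1$ for $\norm{\xi}\le1$, and $\norm{\iota(\xi)}=\norm{g(\xi)}$ for $\norm{\xi}\ge2$.
The map $(\lambda,\xi)\mapsto\lambda\iota(\xi)$ is a diffeomorphism from $\RR_{>0}\times(\RR^r\setminus\{0\})$ onto
\[
U=\{(\zeta,\sigma):\zeta\ne0,\ \sigma>0\}.
\]
Its inverse is given by $\xi=\sigma\zeta/\norm{\zeta}^2$ and $\lambda=\norm{\eta}/\norm{\iota(\xi)}$.
Together with the form of $\iota$ near $0$, this shows that $\iota$ is an injective immersion.
It is proper because $g$ is, and hence it is a proper embedding.
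The ratio $\norm{g}/\norm{\iota}$ is continuous and positive for $\xi\ne0$, tends to $1$ at the origin, and equals $1$ for $\norm{\xi}\ge2$.
So there is $c\ge2$ with $\norm{\iota}/c\le\norm{g}\le c\norm{\iota}$.

Let $g_\perp=(I_n-VV^\top)g$.
The unit sphere of $\colsp(V)^\perp$ has dimension $n-r-1>r$.
It therefore contains a vector $\nu$ outside the image of the smooth map $-g_\perp/\norm{g_\perp}$, defined on $\{g_\perp\ne0\}$.
The matrix $A=[V\ \ \nu]$ has orthonormal columns.
For $\xi\ne0$, the vector $g(\xi)$ is not a negative multiple of $A\iota(\xi)$, since otherwise $g_\perp(\xi)$ would be a negative multiple of $\nu$.

We also fix a tolerance.
With $\varrho=\max\{1,\sup_{\supp\psi}\norm{\iota}\}\in[1,\infty]$, let
\[
\tau(\eta)=\frac1{16c}\inf\bigl\{\delta(x):\norm{x}\le2c\max\{\varrho,\norm{\eta}\}\bigr\}.
\]
In both cases for $\Omega$, this function is continuous and positive.
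It has a constant value $\tau_0$ on $\{\norm{\eta}\le\varrho\}$.

\emph{Step 2: A correction at the origin.}
The map $e(\xi)=g(\xi)-A(\xi,\norm{\xi}^2)$ satisfies $e(0)=0$ and $e'(0)=0$.
Let $\varphi\colon\RR^{r+1}\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in the open unit ball.
Put $b(\eta)=\varphi(\eta/\rho)\,e(\zeta)$, so that $\sup\norm{b'}=O(\rho)$ as $\rho\to0$.
We fix $\rho\in(0,1]$ so small that
\[
\sup\norm{b'}\le\tau_0,\qquad\rho\le\min_{\norm{\xi}\ge1}\norm{\iota(\xi)},\qquad\norm{e(\xi)}\le\tfrac12\norm{\xi}\quad\text{for }\norm{\xi}\le\rho,
\]
and set $\hat g=g-b\circ\iota$.
If $\norm{\iota(\xi)}\ge\rho$, then $\hat g(\xi)=g(\xi)$.
Otherwise $\mu(\xi)=1$ and $\norm{\xi}<\rho$, and
\[
\hat g(\xi)-A\iota(\xi)=\bigl(1-\varphi(\iota(\xi)/\rho)\bigr)e(\xi)
\]
has norm at most $\frac12\norm{\iota(\xi)}$.
Consequently, $\norm{\iota}/c\le\norm{\hat g}\le c\norm{\iota}$, and for $\xi\ne0$ the vector $\hat g(\xi)$ is not a negative multiple of $A\iota(\xi)$.
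In addition, $\hat g=A\iota$ on a ball $\{\norm{\xi}\le\rho_0\}$ with $\rho_0>0$.

\emph{Step 3: Turning the rays.}
For nonzero $x_0,x_1\in\RR^n$ which are not negative multiples of each other, let
\[
\Gamma(x_0,x_1,s)=\norm{x_0}^{1-s}\norm{x_1}^s\,\omega(s),\qquad s\in[0,1],
\]
where $\omega$ is the shortest constant-speed geodesic on the unit sphere from $x_0/\norm{x_0}$ to $x_1/\norm{x_1}$.
Since antipodal endpoints are excluded, $\Gamma$ is smooth in all arguments.
Moreover, $\Gamma(x_0,x_0,s)=x_0$ and
\[
\norm{\partial_s\Gamma}\le\bigl(\pi+\bigl|\log(\norm{x_1}/\norm{x_0})\bigr|\bigr)\norm{\Gamma}.
\]
Fix a smooth $\chi\colon\RR\to[0,1]$ with
\begin{equation}\label{eq:chi}
\chi=0\ \text{on }(-\infty,-1],\qquad\chi=1\ \text{on }[0,\infty),\qquad|\chi'|\le2,
\end{equation}
and put $L=c(\pi+\log c)/(2\tau_0)$.
Define $G_1(\eta)=A\eta$ for $\eta\notin U$, and on $U$ let
\[
G_1(\lambda\iota(\xi))=\lambda\,\Gamma\Bigl(A\iota(\xi),\ \hat g(\xi),\ \psi(\xi)\,\chi\bigl(\tfrac{\log\lambda}{L}\bigr)\Bigr).
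\]
Then $G_1(\eta)=A\eta$ outside the set $Z=\{\lambda\iota(\xi):\lambda\ge \mathrm e^{-L},\ \norm{\xi}\ge\rho_0\}\subset U$.
This set is closed in $\RR^{r+1}$.
Indeed, if a sequence $\lambda_j\iota(\xi_j)$ in $Z$ converges, then $\iota(\xi_j)$ is bounded, and so is $\xi_j$ by properness.
Also $\lambda_j$ is bounded, because $\norm{\iota(\xi_j)}$ is bounded away from zero.
Passing to a subsequence shows that the limit lies in $Z$.
Thus $G_1$ is smooth on the two open sets $U$ and $\RR^{r+1}\setminus Z$, which cover $\RR^{r+1}$.

By construction, $G_1\circ\iota=\hat g$ near $K$ and $\norm{\eta}/c\le\norm{G_1(\eta)}\le c\norm{\eta}$.
On $U$ we have $G_1'(\eta)\eta=\lambda\,\partial_\lambda[G_1(\lambda\iota(\xi))]$, and hence
\[
G_1'(\eta)\eta-G_1(\eta)=\frac{\lambda}{L}\,\psi(\xi)\,\chi'\bigl(\tfrac{\log\lambda}{L}\bigr)\,\partial_s\Gamma.
\]
The norm of this vector is at most $\frac2L(\pi+\log c)\,c\norm{\eta}=4\tau_0\norm{\eta}$.
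It can be nonzero only if $\lambda<1$ and $\xi\in\supp\psi$, in which case $\norm{\eta}\le\varrho$.
Outside $Z$ the left-hand side vanishes.
Therefore
\begin{equation}\label{eq:G1}
\norm{G_1'(\eta)\eta-G_1(\eta)}\le4\tau(\eta)\norm{\eta}\qquad\text{for all }\eta.
\end{equation}

\emph{Step 4: Restoring full rank.}
The map $G_0=G_1+b$ satisfies $G_0\circ\iota=g$ near $K$.
Extend $\iota^{-1}$ to a smooth map $\ell\colon\RR^{r+1}\to\RR^r$, take a smooth function $h_K$ on $\RR^r$ with zero set $K$, and let
\[
h(\eta)=\bigl(\eta-\iota(\ell(\eta)),\ h_K(\ell(\eta))\bigr).
\]
Then $h^{-1}(0)=\iota(K)$.
If $\eta=\iota(\xi)$ with $\xi\in K$ and $h'(\eta)v=0$ with $v\ne0$, then $v=\iota'(\xi)w$ for $w=\ell'(\eta)v\ne0$, and so $G_0'(\eta)v=g'(\xi)w\ne0$.
As $n\ge2(r+1)$, Lemma~\ref{lem:whitney} gives an immersion $G=G_1+b+d$ with $G\circ\iota=g$ on $K$, $d(0)=0$, and $\norm{d}+\norm{d'}\le\tau$.

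We have $\norm{d(\eta)}\le\tau(\eta)\norm{\eta}$.
This is clear for $\norm{\eta}\ge1$, and it follows from the mean value inequality on the unit ball, where $\tau=\tau_0$.
Likewise, $\norm{b'}\le\tau$ and $\norm{b(\eta)}\le\tau(\eta)\norm{\eta}$, because $b$ is supported in the unit ball.
Since $\tau\le1/(16c)$, we obtain
\[
\frac{\norm{\eta}}{2c}\le\norm{G(\eta)}\le2c\norm{\eta},
\]
so $G$ is a regular ansatz.
Finally, \eqref{eq:G1} and the definition of $\tau$ give
\[
\norm{G'(\eta)\eta-G(\eta)}\le8\tau(\eta)\norm{\eta}\le16c\,\tau(\eta)\norm{G(\eta)}\le\delta(G(\eta))\norm{G(\eta)}.\qedhere
\]
\end{proof}

Combining the extension with the projection of Section~\ref{sec:given} gives our main result.

\begin{theorem}[Quasi-optimal structure-preserving MOR with one additional state]\label{thm:main}
Let $g$ be a regular ansatz of order $r$, let $n\ge2r+2$ and $C>1$, and let $\kappa\colon\RR^n\to[1,\infty)$ be continuous.
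Let $\Omega=\RR^r$ if $\kappa$ is bounded, and let $\Omega\subset\RR^r$ be any bounded open set otherwise.
Then there are a regular ansatz $G$ of order $r+1$ and a smooth proper embedding $\iota$ with $G\circ\iota=g$ on $\Omega$ such that, for every FOM satisfying Assumption~\ref{ass} with this $\kappa$, the ROM \eqref{eq:ROM} has the following properties.
\begin{enumerate}[(i)]
\item It is an explicit pH system on all of $\RR^{r+1}$, with continuous coefficients which are locally Lipschitz continuous in the state.
Its Hamiltonian, dissipation, and output are those of the FOM at the state $G(\eta)$.
\item It is $C$-optimal.
At the states $\iota(\xi)$ with $\xi\in\Omega$, its residual is also at most $C$ times the minimal residual of the ansatz $g$ at $\xi$.
\item For $u=0$, all solutions exist for all $t\ge t_0$ and the origin is a uniformly stable equilibrium.
If $\norm{B^\top z}\le\beta(1+\ham)$ for some $\beta$, global existence holds for every continuous input.
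\item If $g\circ\xi$ solves the FOM for a continuously differentiable curve $\xi$ in $\Omega$, then $\iota\circ\xi$ is the solution of the ROM with the same input and initial value $\iota(\xi(t_0))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:extension} with $\delta(x)=\sqrt{(1-C^{-2})/\kappa(x)}$.
By \eqref{eq:euler} and \eqref{eq:nearly}, we have $\sin^2\theta\le1-C^{-2}$ everywhere, that is, $\sec\theta\le C$.
Theorem~\ref{thm:projection} and Corollary~\ref{cor:stability} now yield (i), (iii), and the $C$-optimality.
For $\xi\in\Omega$ we have $\colsp(g'(\xi))\subseteq\colsp(G'(\iota(\xi)))$, so the minimal residual of $G$ does not exceed that of $g$.
This completes (ii).
In (iv), the residual of $\iota\circ\xi$ vanishes.
This curve therefore satisfies $W^\top\res(\dot\eta)=0$, and solutions of the ROM are unique.
\end{proof}

For Hamiltonians outside Assumption~\ref{ass}, such as those with several wells, the rays can be replaced by gradient lines.
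We then lose properness and with it the global statements, but the residual bound remains.

\begin{theorem}[Arbitrary Hamiltonians]\label{thm:general}
Let $E$, $z$, $\ham$, and the weight $S$ be time-invariant, and let $E$ be pointwise invertible.
Let $g\colon\RR^r\to\RR^n$, $n\ge2r+2$, be a smooth immersion with $z(g(\xi))\ne0$ for all $\xi$.
Then for each $C>1$ there is a smooth immersion $G\colon\RR^{r+1}\to\RR^n$ with $G(\xi,0)=g(\xi)$, independent of $J$, $R$, and $B$, for which \eqref{eq:ROM} is a $C$-optimal pH system with smooth coefficients on all of $\RR^{r+1}$.
\end{theorem}

\begin{proof}
Put $X=E^{-1}S^{-1}z$.
The smooth bounded vector field $X/\sqrt{1+\norm{X}^2}$ has a global flow $\Phi_\sigma$.
Let $G_0(\xi,\sigma)=\Phi_\sigma(g(\xi))$.
These trajectories never meet a zero of $X$, so $E\,\partial_\sigma G_0$ is a positive multiple of $a=S^{-1}z\ne0$.
Hence $(G_0,\partial_\sigma G_0)$ takes values in the open set
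\[
O=\bigl\{(x,w)\in\RR^{2n}:C\ip{a,Ew}_S>\norm{a}_S\norm{Ew}_S\bigr\},
\]
where $a$, $E$, and $S$ are evaluated at $x$.
Let $\tau$ be half the distance of $(G_0,\partial_\sigma G_0)$ from the complement of $O$.
Since $g$ is an immersion, Lemma~\ref{lem:whitney} applies with $h(\xi,\sigma)=\sigma$.
It yields an immersion $G$ with $G(\cdot,0)=g$ such that $(G,\partial_\sigma G)$ takes values in $O$.
In particular, $z\ne0$ on the range of $G$.
Because $E\,\partial_\sigma G\in\colsp(D)$, we get $\cos\theta>1/C$ everywhere, and Theorem~\ref{thm:projection} proves the claim.
\end{proof}

\subsection{Approximation Ansatz of Minimal Order}\label{sec:minimal}

In this subsection we fix time-invariant $E$, $Q$, and $\ham$ which satisfy Assumption~\ref{ass} with bounded $\kappa$, and we let $\rph=0$.
We say that a regular ansatz $G$ \emph{attains} $C$ if, for every choice of $J$, $R$, and $B$, there is a $C$-optimal pH ROM with invertible mass matrix and Hamiltonian $\ham\circ G$.
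This ROM need not arise from a projection, and it need not reproduce the dissipation or the output of the FOM.
We put
\[
\gamma(G)\coloneqq\sup_\eta\sec\theta(\eta)\in[1,\infty].
\]

\begin{lemma}[Best factor for a given ansatz]\label{lem:best}
A regular ansatz $G$ attains $C$ if and only if $\gamma(G)\le C$.
\end{lemma}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:projection} and Corollary~\ref{cor:stability}.
For necessity, fix a point $\eta$ with $0<\theta<\pi/2$ and evaluate all quantities there.
The vector
\[
f=\sin\theta\,\frac{a_\parallel}{\norm{a_\parallel}_S}-\cos\theta\,\frac{a_\perp}{\norm{a_\perp}_S}
\]
satisfies $z^\top f=\ip{a,f}_S=0$.
Hence the constant skew-symmetric matrix $J=(fz^\top-zf^\top)/\norm{z}^2$ gives $Jz=f$.
For this $J$ and for $R=0$, $B=0$, the minimal residual at $\eta$ equals $\cos\theta$.
For $u=0$, the velocity $v$ of any pH ROM with Hamiltonian $\redHam$ satisfies $0\ge\nabla\redHam^\top v=\ip{a_\parallel,Dv}_S$.
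It follows that $\ip{f,Dv}_S\le0$, and so $\norm{Dv-f}_S\ge\norm{f}_S=1$.
Thus $C\ge\sec\theta$.
Finally, $\theta$ is continuous with $\theta(0)=0$.
If it took the value $\pi/2$, it would take every value in $(0,\pi/2)$, contradicting the bound just proved.
\end{proof}

The next lemma shows that a small angle keeps a regular ansatz close to a linear subspace, unless the ansatz is strongly curved.
For $E=Q=I_n$, we say that $G$ has \emph{curvature at most} $\Lambda$ if $\norm{\partial_v\Pi(\eta)}\le\Lambda\norm{G'(\eta)v}$ for all $\eta$ and $v$, where $\partial_v$ is the directional derivative.

\begin{lemma}[Rigidity]\label{lem:rigidity}
Let $E=Q=I_n$, let $G$ be a regular ansatz of order $k$ with $\gamma(G)\le C<\infty$, and put $T_0=\colsp(G'(0))$ and $t_C=\sqrt{C^2-1}$.
If $C=1$, then $G(\RR^k)\subseteq T_0$.
If $C>1$ and $G$ has curvature at most $\Lambda>0$, then every nonzero $x\in G(\RR^k)$ satisfies
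\begin{equation}\label{eq:rigidity}
\frac{\dist(x,T_0)}{\norm{x}}\le t_C\Bigl(1+\log^+\frac{\Lambda C^2\norm{x}}{2t_C}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
On $\RR^k\setminus\{0\}$, define a smooth vector field $Y$ by $G'Y=\norm{G}\,\Pi G/\norm{\Pi G}^2$.
Along its integral curves, $\norm{G}$ grows at unit rate.
The sets $\{s_0\le\norm{G}\le s_1\}$ with $s_0>0$ are compact subsets of $\RR^k\setminus\{0\}$.
Starting from a preimage of $x$, we can therefore follow $Y$ backwards and obtain a curve $\eta(s)$, $0<s\le\norm{x}$, such that $x(s)=G(\eta(s))$ has norm $s$ and $x(\norm{x})=x$.
As $s\to0$, regularity of $G$ gives $\eta(s)\to0$.
Since $G'(0)$ is injective, the unit vector $\omega(s)=x(s)/s$ then satisfies $\dist(\omega(s),T_0)\to0$.

From $\norm{x'(s)}=\sec\theta$ and $\omega^\top x'=1$ we get $\norm{\omega'}=\norm{x'-\omega}/s=\tan\theta/s$.
Hence
\[
\frac{\dist(x,T_0)}{\norm{x}}\le\int_0^{\norm{x}}\frac{\tan\theta(\eta(s))}{s}\,\mathrm ds,
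\]
which settles the case $C=1$.
For the second claim, note that $x_\perp(s)=(I_n-\Pi)x(s)$ has the derivative $-(\frac{\mathrm d}{\mathrm ds}\Pi)x(s)$, because $x'(s)$ is tangent.
This derivative has norm at most $\Lambda Cs$, and $x_\perp(s)\to0$ as $s\to0$.
Thus $s\sin\theta\le\Lambda Cs^2/2$, and so $\tan\theta\le\Lambda C^2s/2$.
The integrand is therefore at most $\min\{\Lambda C^2/2,\,t_C/s\}$, and integration gives \eqref{eq:rigidity}.
\end{proof}

\begin{theorem}[Minimal order]\label{thm:order}
Let $E$, $Q$, and $\ham$ be time-invariant and satisfy Assumption~\ref{ass} with bounded $\kappa$, and let $\rph=0$.
Let $g$ be a regular ansatz of order $r$ with $n\ge2r+2$.
Then the least order of a regular ansatz which extends $g$ and attains $C\in[1,\infty)$ is
\[
k_{\min}(C)=
\begin{cases}
r,&\text{if }C\ge\gamma(g),\\
r+1,&\text{if }1<C<\gamma(g),\\
\dim\spn g(\RR^r),&\text{if }C=1.
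\end{cases}
\]
\end{theorem}

\begin{proof}
Let $G$ be a regular ansatz of order $k$ with $G\circ\iota=g$.
Then $\colsp(g'(\xi))\subseteq\colsp(G'(\iota(\xi)))$, and so $k\ge r$.
If $k=r$, these spaces coincide, which implies $\gamma(G)\ge\gamma(g)$.
By Lemma~\ref{lem:best}, we conclude that $k_{\min}(C)=r$ holds exactly when $C\ge\gamma(g)$.
Theorem~\ref{thm:main} then gives the second case.

Suppose that $G$ attains $1$.
By Lemma~\ref{lem:best}, this means that $G(\eta)\in\colsp(G'(\eta))$ for all $\eta$.
This condition does not involve $E$ or $Q$, so Lemma~\ref{lem:rigidity} applies and gives $g(\RR^r)\subseteq\colsp(G'(0))$.
Hence $k\ge\dim\spn g(\RR^r)$.
Conversely, a linear isomorphism onto this span is a regular ansatz which extends $g$ and has $\gamma=1$.
\end{proof}

For $C=1$, the theorem explains why the residual-minimizing separable ROMs of \cite{Sch23a} have a singularity: a regular ansatz with the same property is confined to a linear subspace of its own dimension.

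\section{An Analytical Example}\label{sec:example}

We consider the periodic advection equation, restricted to the Fourier modes $1,\ldots,N$ with $N\ge2$.
Identifying $\RR^{n}$, $n=2N$, with $\CC^N$, we obtain
\[
\dot x=Jx,\qquad J=\operatorname{diag}(\mathrm i,2\mathrm i,\ldots,N\mathrm i),\qquad E=Q=I_n,\qquad\ham(x)=\tfrac12\norm{x}^2.
\]
One solution is the traveling wave $o(t)=N^{-1/2}(\mathrm e^{\mathrm it},\ldots,\mathrm e^{N\mathrm it})$.
In real coordinates, the mean of $oo^\top$ over a period is $I_n/n$.
In particular, the orbit spans $\RR^n$.

Let $g(\xi)=\alpha(\xi)o(\xi)$, where $\alpha\colon\RR\to\RR$ is smooth, odd, nondecreasing, and unbounded, with $\alpha(\xi)=\xi$ near $0$ and $\alpha=1$ on $\mathbb I=[2,2+2\pi]$.
Since $\norm{g'}^2=(\alpha')^2+\alpha^2\norm{o'}^2>0$, this is a regular ansatz of order one, and it represents the wave exactly on $\mathbb I$.
However, $\ham\circ g$ is constant on $\mathbb I$, so that $\gamma(g)=\infty$.
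The ROM of \cite[Thm.~4.4]{Sch23a} has the mass matrix $\alpha\alpha'/\xi$ and reads $0=0$ on $\mathbb I$.
The ROM of \cite{GlaM26} is not defined for this ansatz, since $g'^\top J^{-1}g'=0$.
Theorem~\ref{thm:order} yields
\[
k_{\min}(C)=2\quad\text{for all }C>1,\qquad k_{\min}(1)=n.
\]

If only the orbit is to be retained, a suitable ansatz can be written down directly.
For $\eta\in\CC\cong\RR^2$, $L\ge1$, and $\chi$ as in \eqref{eq:chi}, let $G_L(0)=0$ and
\[
G_L(\eta)=\frac1{\sqrt N}\Bigl(\eta,\ \chi\bigl(\tfrac{\log|\eta|}{L}\bigr)\frac{\eta^2}{|\eta|},\ \ldots,\ \chi\bigl(\tfrac{\log|\eta|}{L}\bigr)\frac{\eta^N}{|\eta|^{N-1}}\Bigr).
\]
This map is linear for $|\eta|\le\mathrm e^{-L}$, and for $|\eta|\ge1$ it is the separable ansatz $|\eta|\,o(\arg\eta)$.
Its first component shows that it is regular, with $\norm{G_L(\eta)}\ge|\eta|/\sqrt N$ and $\norm{G_L'(\eta)v}\ge|v|/\sqrt N$.
Moreover, $\norm{G_L'(\eta)\eta-G_L(\eta)}\le2|\eta|/L$.
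By \eqref{eq:euler} and Lemma~\ref{lem:best}, $G_L$ attains $C>1$ for $L=2\sqrt N\,C/t_C$.
The second derivatives of $G_L$ vanish for $|\eta|<\mathrm e^{-L}$, and elsewhere they are bounded by $c_N/|\eta|$ with $c_N$ independent of $L$.
The curvature of $G_L$ is therefore $O(\mathrm e^L)$ for fixed $N$.

Such growth cannot be avoided.
Let $G$ be any regular ansatz of order two which contains the orbit in its range, attains $C>1$, and has curvature at most $\Lambda$.
The mean of $\dist(o(t),T_0)^2$ over a period is $1-2/n\ge1/2$.
Hence \eqref{eq:rigidity} implies
\[
\Lambda\ge\frac{2t_C}{C^2}\exp\Bigl(\frac1{\sqrt2\,t_C}-1\Bigr)\qquad\text{whenever }t_C<\frac1{\sqrt2}.
\]
For fixed $N$ and $C\to1$, the logarithm of the smallest possible curvature is thus of exact order $(C-1)^{-1/2}$.
In particular, the logarithmic scale in the proof of Theorem~\ref{thm:extension} is inherent in the problem.

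\section{Conclusion}\label{sec:conclusion}

For FOMs with symmetric, bounded, and uniformly positive definite $E^\top Q$, every regular ansatz of order $r\le(n-2)/2$ can be extended by one state so that the resulting ROM is an explicit, stable pH system whose residual is minimal up to any prescribed factor $C>1$.
For time-invariant energies and regular extensions serving all $J$, $R$, and $B$, we determined the least possible order for every $C\ge1$.

Several questions remain.
Our optimality statements concern the instantaneous residual and do not compare the trajectory errors of different ROMs.
The general position argument gives no quantitative bound on the conditioning of $G'$, and Section~\ref{sec:example} suggests choosing moderate values of $C$ in computations.
We have not carried out numerical experiments or addressed hyperreduction.
It would also be of interest to extend Theorem~\ref{thm:main} to time-dependent ansatzes, to singular $E$, and to Hamiltonians with several critical points.

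\end{document}
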